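# The Limits of Uninformed Partitioning for Distributed Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Splash belief propagation must divide a graph among $p$ processors before learning how often each vertex will be updated. It does so by over-partitioning: the graph is cut into many pieces, which are assigned at random. We ask how much any other randomized method could save when the update counts are fixed but unknown, and at most $\kappa$ times their mean.

Suppose a method keeps all loads within $\gamma$ times the average with probability $1-\delta\ge 19/20$, and $\gamma\kappa\log_2p\le p$. We prove that, on every graph, over-partitioning with unequal pieces dealt in order of size achieves balance $O(\gamma/\delta)$ with at most $2/(1-10\delta)$ times the expected communication. For fixed $\gamma$, large $p$ and $\kappa=p^\sigma$ with $\sigma$ not an integer, the $2$ becomes $\lfloor\sigma\rfloor+2$. Examples show that these constants are asymptotically best possible. On large $d$-dimensional grids, with $\kappa\ge2$, small $\epsilon$ and large $p$, guaranteeing balance $1+\epsilon$ multiplies the optimal cut by $\Theta((\kappa\log p/\epsilon^2)^{1/d})$.

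**Keywords:** Parallel Algorithms, Belief Propagation, Graph Partitioning, Load Balancing, Lower Bounds

## 1. Introduction

Dynamic scheduling makes inference efficient by spending effort on the regions of a model that converge slowly. On a cluster this creates a difficulty. Vertices must be placed on processors in advance, but the expensive regions are discovered only during the run.

Gonzalez, Low and Guestrin (2009) met this difficulty in their distributed Splash algorithm. They found that a cut which ignores the update counts communicates little but balances poorly. Their remedy is to cut the graph into $kp$ pieces and give $k$ random pieces to each processor, and they report that $k=5$ usually suffices.

Over-partitioning is only one way to hedge against an unknown workload. A partitioner could also randomize the shapes of the parts, correlate distant choices, or exploit symmetries of the graph. In this paper we bound what all such methods can gain. Our contributions are:

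- A tight bound on large chains and grids, for small $\epsilon$, large $p$ and counts that may vary by a factor $\kappa\ge2$. Up to constants, no uninformed method beats over-partitioning with $k=\Theta(\kappa\log p/\epsilon^2)$ (Theorem 3.1).
- A conversion, valid on every graph, of any uninformed method into over-partitioning with unequal pieces. For a fixed small failure probability it loses a constant factor in balance. When $\gamma\kappa\log_2p\le p$, it loses a factor of about two in communication (Theorem 4.3).
- A version for near-perfect balance, which turns $1+\epsilon$ into $1+O(\sqrt\epsilon)$ when the given method has parts of nearly equal size (Corollary 4.6).
- A family of graphs on which the communication factor is asymptotically attained (Theorem 5.1).

Throughout, the update counts do not depend on the partitioner's random choices, and they are arbitrary subject to the bound $\kappa$. We do not claim that every such pattern arises from a run of Splash.

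## 2. Uninformed Partitioning

We first restate the objective of Gonzalez, Low and Guestrin (2009, Sec. 9.1). We then describe over-partitioning and the earlier analyses of related schemes.

### 2.1 Balance and Communication

Let $G=(V,E)$ have $n$ vertices. Each update of vertex $v$ takes work $w_v>0$, and each edge has a message cost $w_{uv}\ge0$. We call $\mu(v)=w_v/\sum_uw_u$ the **weight** of $v$. For a function $f$ we write $\mu(f)=\sum_v\mu(v)f(v)$, and for a set $A$ we write $\mu(A)=\mu(1_A)$.

A **workload** is a nonzero vector of update counts $U:V\to[0,\infty)$. Its **skew** is $\max_vU_v/\mu(U)$. An assignment $\pi:V\to\{1,\dots,p\}$, with $p\ge2$, has parts $B_i=\pi^{-1}(i)$, and $B(v)$ denotes the part containing $v$. Its communication cost is

$$\sum_{uv\in E:\ \pi(u)\ne\pi(v)}(U_u+U_v)\,w_{uv}. \tag{2.1}$$

**Definition 2.1 (Uninformed Partitioner)** *An uninformed partitioner $\Pi$ is a probability distribution over assignments. It is **$(\kappa,\gamma,\delta)$-balanced** if every workload of skew at most $\kappa$ satisfies*

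$$\mathbf P_{\pi\sim\Pi}\Big(\mu(U1_{B_i})\le\frac\gamma p\,\mu(U)\ \text{ for all } i\Big)\ge1-\delta .$$

We write $q_e$ for the probability that $\Pi$ cuts the edge $e$. The expectation of Eq. (2.1) is linear in these probabilities. An edge-by-edge comparison of two partitioners therefore applies to all workloads at once.

### 2.2 Over-Partitioning

A **$k$-over-partition** divides $V$ into $kp$ pieces, each of weight at most $2/(kp)$. Any partition into cells of weight at most $1/(kp)$ can be merged into one, by placing each cell in the currently lightest piece. Merging cuts no new edges.

**Proposition 2.2 (Balance of Over-Partitioning)** *Let $0<\epsilon\le1$ and $k\ge6\kappa\ln(p/\delta)/\epsilon^2$. Assigning the pieces of a $k$-over-partition uniformly at random, $k$ per processor, is $(\kappa,1+\epsilon,\delta)$-balanced.*

**Proof** Each piece carries at most a fraction $2\kappa/(kp)$ of the work. A processor's share is a sum of $k$ samples without replacement and has mean $1/p$. The Chernoff bound holds for such samples (Hoeffding, 1963), so the share exceeds $(1+\epsilon)/p$ with probability at most $e^{-\epsilon^2k/(6\kappa)}\le\delta/p$. ■

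For pieces of unequal weight we use a variant called **dealing**. We sort the pieces by decreasing weight and split the list into rounds of $p$, padding with empty pieces. Each round is handed out by an independent uniform permutation.

Under either rule, two given pieces share a processor with probability at most $1/p$. The expected communication is thus between $1-1/p$ and $1$ times the cost of the cut between the pieces.

### 2.3 Related Analyses

Over-partitioning for Splash first appeared in Gonzalez et al. (2009). Earlier work studied particular scattering rules under stochastic workloads, including scatter decomposition (Nicol and Saltz, 1990) and random placement after recursive splitting (Sanders, 1994). Steurer (2006) gives tight boundary bounds when the vertex loads are known. Henzinger et al. (2021) study partitioning when edges are revealed online and vertices may migrate. We know of no earlier comparison between over-partitioning and all uninformed partitioners on a given graph.

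A balanced partitioner resembles a strong seeded extractor (Nisan and Zuckerman, 1996), with the workload as the weak source. We borrow two ideas from that area. Random sources yield lower bounds (Radhakrishnan and Ta-Shma, 2000), and random coordinates of a high-entropy source retain entropy (Nisan and Zuckerman, 1996; Vadhan, 2004). Intersecting independent random partitions is the usual amplification step in locality-sensitive hashing (Indyk and Motwani, 1998).

## 3. A Lower Bound on Chains and Grids

The factor $\log p/\epsilon^2$ in Proposition 2.2 might seem to be the price of assigning pieces blindly. We show that on chains ($d=1$) and grids every uninformed partitioner pays it. In this section all vertex works and edge costs equal one, and all sides of the grid have equal length.

**Theorem 3.1 (Optimal Uninformed Cuts of Grids)** *Fix $d\ge1$. There are $\epsilon_0>0$ and $p_0$ such that the following holds for $\kappa\ge2$, $0<\epsilon\le\epsilon_0$ and $p\ge p_0$. On every sufficiently large $d$-dimensional grid, the least expected number of edges cut by a $(\kappa,1+\epsilon,1/20)$-balanced partitioner is*

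$$\Theta\Big(n^{1-1/d}\big(p\kappa\ln p/\epsilon^2\big)^{1/d}\Big),$$

*with constants depending only on $d$. Over-partitioning attains this bound.*

**Proof** For the upper bound, take the least $k$ allowed by Proposition 2.2 and cut the grid into boxes of side $\lfloor(n/kp)^{1/d}\rfloor$. For the lower bound we show that many small cubes must be split, since otherwise a random choice of busy cubes overloads some processor.

Put $\delta=1/20$, $r=\lfloor\frac18\log_2p\rfloor$ and $k=\lfloor10^{-11}r/\epsilon^2\rfloor$. Choose $\epsilon_0$ so that $k\ge4r$. Pack the grid with cubes of side $a$ whose weight $m=a^d/n$ satisfies

$$\frac1{8\kappa}\le pkm\le\frac1{4\kappa}.$$

Group the cubes into blocks of $pk$ cubes each. For large $p$, the complete blocks cover at least half of the grid.

Fix a block $Q_1,\dots,Q_{pk}$ and let $\lambda=(\kappa-1)/2\in[\kappa/4,\kappa/2]$. For $\xi\in[-1,1]^{pk}$, let $U^\xi$ equal $1+\lambda(1+\xi_j)$ on $Q_j$ and $1$ outside the block. These workloads take values in $[1,\kappa]$, so they have skew at most $\kappa$. Also $\mu(U^0)\le9/8$.

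Say that a processor *owns* a cube if it holds more than half of it. Call $\pi$ *coarse* if it is balanced for $U^0$ and at least half of the block's cubes are owned. We claim that a coarse $\pi$ is unbalanced for $U^\xi$ with probability at least $1/9$ when $\xi$ is a uniform vector of signs.

Under $U^0$, an owned cube adds at least $\kappa m/4\ge1/(32pk)$ to its owner's load, and that load is at most $2/p$. So no processor owns more than $64k$ cubes, and at least $p/256$ processors own $k/4$ or more. The spare capacities

$$(1+\epsilon)\mu(U^0)/p-\mu(U^01_{B_i})$$

are nonnegative and have mean at most $9\epsilon/(8p)$. Hence at most $p/512$ of them exceed $576\epsilon/p$. This leaves a set $I$ of at least $p/512$ processors that own at least $k/4$ cubes and have spare capacity at most $576\epsilon/p$.

Passing from $U^0$ to $U^\xi$ changes the load of processor $i$ by

$$\sum_j\xi_j\,\lambda\,\mu(B_i\cap Q_j).$$

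Each owned cube has a coefficient of at least $1/(64pk)$ in this sum. For $i\in I$, split the owned cubes into $r$ groups of at least $k/(8r)$ cubes. The signed sum of a group is symmetric, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32$.

Let $A_i$ be the event that this happens in all $r$ groups. Then $\mathbf P(A_i)\ge16^{-r}\ge p^{-1/2}$. On $A_i$ the owned cubes add at least

$$\frac r2\cdot\frac{\sqrt{k/(8r)}}{64pk}\ \ge\ \frac{\sqrt{r/k}}{363\,p}\ >\ \frac{800\epsilon}p .$$

Let $E_i$ be the event that the remaining terms for processor $i$ have a nonnegative sum. It has probability at least $1/2$ and is independent of $A_i$. The events $A_i$ are mutually independent, because a cube has at most one owner.

For large $p$ we have $\Lambda=\sum_{i\in I}\mathbf P(A_i)\ge1$. The number $N$ of $i\in I$ for which both $A_i$ and $E_i$ hold satisfies $\mathbf EN\ge\Lambda/2$ and $\mathbf EN^2\le\Lambda+\Lambda^2$. Therefore $\mathbf P(N>0)\ge1/8$.

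The total $\mu(U^\xi)$ has variance at most $1/(64pk)$. It exceeds $\mu(U^0)+\epsilon$ with probability at most $1/(64pk\epsilon^2)$, which is below $1/72$ for large $p$. Outside this event the permitted load grows by at most $2\epsilon/p$, so $N>0$ forces an overload. This proves the claim.

Averaging over $\xi$ gives $\mathbf P(\pi\text{ is coarse})\le9\delta$. With probability at least $1-10\delta=1/2$, then, at least half of the block's cubes have no owner.

In a cube with no owner, at least half of the $a^{2d}$ ordered pairs of vertices lie in different parts. Join each pair by the path that corrects the coordinates in order. Each edge lies on at most $a^{d+1}/2$ of these paths, so the cube contains at least $a^{d-1}$ cut edges. Summing over the blocks, the expected cut is at least $n/(8a)$, which has the stated order. ■

A partitioner that knows the workload to be uniform cuts only $\Theta(n^{1-1/d}p^{1/d})$ edges. The guarantee against unknown workloads therefore multiplies the cut by $\Theta((\kappa\ln p/\epsilon^2)^{1/d})$.

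Repartitioning between phases does not avoid this cost if each phase must be balanced for arbitrary counts. Once the earlier counts are fixed, the next partition is again uninformed.

## 4. Over-Partitioning on Arbitrary Graphs

A general graph has no cubes from which to build hard workloads. We instead test the partitioner against its own output. If one sample keeps a set together, then a second sample must split that set, because all the work might lie inside it.

Throughout this section $\Pi$ is $(\kappa,\gamma,\delta)$-balanced, with $\kappa\ge1$, $1\le\gamma<p$ and $0<\delta<1$. We write

$$b=\frac{\gamma}{p\kappa}.$$

### 4.1 Refining a Partitioner with Itself

**Lemma 4.1 (Splitting)** *Let $f:V\to[0,1]$. With probability at least $1-\delta$, every part satisfies $\mu(f1_{B_i})\le\max\{\frac\gamma p\mu(f),\,b\}$. In particular, every vertex has weight at most $b$.*

**Proof** If $\mu(f)\ge1/\kappa$, then $f$ is a workload of skew at most $\kappa$. Otherwise raise the values of $f$ within $[0,1]$ until the mean is $1/\kappa$, and use the result as the workload. For the last statement, take $f$ to be the indicator of a vertex. ■

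**Proposition 4.2 (Refinement)** *For every integer $j\ge0$ there is a random partition whose cells have weight at most $\max\{(\gamma/p)^j,b\}$, and which cuts each edge $e$ with probability at most $jq_e/(1-\delta)$.*

**Proof** Start from the single cell $V$ and perform $j$ rounds. In each round, split every cell $C$ by a fresh sample of $\Pi$ conditioned on the event of Lemma 4.1 for $f=1_C$. The weight bound follows by induction. An edge that is still uncut lies in one cell, and the round cuts it with probability at most $q_e/(1-\delta)$. ■

Suppose $\gamma\le\kappa\le p/\gamma$. Two rounds followed by merging give a $\lfloor\kappa/\gamma\rfloor$-over-partition with at most $2/(1-\delta)$ times the expected communication of $\Pi$. This statement applies to the original procedure of Section 2.2. However, $k$ is smaller than Proposition 2.2 requires, by a factor of order $\log p$.

In general $k$ cannot be raised beyond order $\kappa$. Consider a clique of weight $1/(p\kappa)$ together with very many light isolated vertices. Keeping the clique whole and scattering the rest is $(\kappa,3,\delta)$-balanced and cuts nothing. Every $k$-over-partition with $k>2\kappa$ cuts the clique.

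### 4.2 Removing the Logarithm

We now show that a small total weight of heavy pieces is the only obstruction, and that dealing handles it. Define

$$t=1+\left\lceil\frac{\ln(\kappa\log_2p)}{\ln(p/\gamma)}\right\rceil .$$

Note that $t\le2$ whenever $\gamma\kappa\log_2p\le p$.

**Theorem 4.3 (Near Optimality of Over-Partitioning)** *Let $\Pi$ be a $(\kappa,\gamma,\delta)$-balanced partitioner on any weighted graph, with $\delta\le1/20$. There is a random partition $\mathcal P$ of $V$ such that:*

1. *each edge $e$ is cut with probability at most $t\,q_e/(1-10\delta)$;*
2. *for every outcome of $\mathcal P$, dealing its pieces is $(\kappa,\,2300\gamma/\delta,\,\delta)$-balanced.*

The second guarantee uses only the randomness of the deal. By averaging, a single fixed set of pieces meets it while staying within the factor $t/(1-10\delta)$ for the uninformed objective $U\equiv1$.

For the proof, set

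$$\ell=\max\Big\{1,\Big\lfloor\frac{\ln p}{40\ln(2\gamma)}\Big\rfloor\Big\},\qquad s=\frac b\ell,\qquad \|A\|=\frac{\mu(A)}s .$$

We call $\|A\|$ the **size** of $A$. Proposition 4.2 reaches pieces of size $\ell$, and we want most pieces to have size $O(1/\delta)$. We always have $p\le(2\gamma)^{80\ell}$. The next two lemmas assume $\ell\ge2$, in which case $p\ge(2\gamma)^{40\ell}$.

A **probe** is a set $A$ with $1\le\|A\|\le2\ell^2$. The first lemma removes a light exceptional set from each assignment. After that, no probe is likely to have a large share on one processor.

**Lemma 4.4 (Exceptional Sets)** *We can attach a set $X(\pi)\subseteq V$ to each assignment, and declare some assignments **live**, so that:*

1. *$\pi$ is live with probability at least $1-2\delta$;*
2. *$\mu(X(\pi))\le4\gamma/\kappa$ for every live $\pi$;*
3. *for every probe $A$, the following event has probability less than $1/\|A\|$:*

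$$\pi\text{ is live, and }\ \|(A\cap B_i)\setminus X(\pi)\|\ge\|A\|^{1/3}\ \text{ for some } i. \tag{4.1}$$

**Proof** Start with every $X(\pi)$ empty, and call $\pi$ live as long as $\|X(\pi)\|<4p\ell$. Since $4p\ell s=4\gamma/\kappa$, this gives the second property.

While some probe $A$ violates the third property, append it to a list, with repetitions allowed. For every $\pi$ satisfying Eq. (4.1), add one of the sets $(A\cap B_i)\setminus X(\pi)$ that witness it to $X(\pi)$. We call the added set a *clump* of $\pi$.

The clumps of one assignment are disjoint, have size at least one, and come from distinct list entries. Each assignment therefore receives at most $4p\ell$ clumps. Each entry $A$ raises the expected number of clumps by at least $1/\|A\|$, so

$$\sum_{A\text{ in the list}}\frac1{\|A\|}\le4p\ell .$$

Thus the process stops, and the third property then holds.

To prove the first property, select each list entry independently with probability $1/(16\gamma\|A\|^2)$. Let $T$ be the union of the selected probes. Then

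$$\mathbf E\mu(T)\le\frac{4p\ell s}{16\gamma}=\frac1{4\kappa},$$

so $\mu(T)\le1/\kappa$ with probability at least $3/4$.

Fix an assignment that is not live. Within each part, collect its clumps into *bundles*, closing a bundle as soon as its size exceeds $\ell$. A bundle has size at most $\ell+2\ell^2\le3\ell^2$, and each part has leftovers of size at most $\ell$. The clumps have total size at least $4p\ell$, so there are at least $p/\ell$ bundles.

Consider the probes that produced one bundle. All clumps but the last have total size at most $\ell$, so

$$\sum\|A\|^{1/3}\le\ell+(2\ell^2)^{1/3}\le2\ell .$$

For $z\ge1$ we have $16\gamma z^6\le(2\gamma)^{10z}$. Taking $z=\|A\|^{1/3}$, all of these probes are selected with probability at least $(2\gamma)^{-20\ell}\ge p^{-1/2}$.

Different bundles use different entries. Hence some bundle lies inside $T$ with probability at least $1-e^{-\sqrt p/\ell}\ge3/4$. When this happens, $\mu(T\cap B_i)>\ell s=b$ for some $i$.

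So for each assignment that is not live, with probability at least $1/2$ over $T$ we have both $\mu(T)\le1/\kappa$ and $\max_i\mu(T\cap B_i)>b$. For each fixed $T$, Lemma 4.1 bounds the probability of this event over $\pi$ by $\delta$. The assignments that are not live therefore have total probability at most $2\delta$. ■

The next lemma holds for every vertex, however light. This matters because the expensive edges may lie in a set of negligible weight.

**Lemma 4.5 (Two Samples)** *Let $v\in C\subseteq V$ with $(\gamma/p)^2\mu(C)\le s$. Draw $\pi$ and $\pi'$ independently from $\Pi$, and let $D=C\cap B(v)\cap B'(v)$. With probability at least $1-9\delta$,*

$$\pi,\pi'\text{ are live},\qquad\mu(D)\le b,\qquad\|D\setminus(X(\pi)\cup X(\pi'))\|\le14/\delta. \tag{4.2}$$

**Proof** Let $m=\max\{\frac\gamma p\mu(C),b\}$. Since $p\ge\gamma\ell$, we have $\frac\gamma pm\le s$.

Call $\pi$ *good* if it is live and $\mu(C\cap B(v))\le m$. By Lemmas 4.1 and 4.4 this has probability at least $1-3\delta$. Given a good $\pi$, Lemma 4.1 applied to $\pi'$ and the set $C\cap B(v)$ gives $\mu(D)\le b$, except with probability $\delta$.

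Let $R=(C\cap B(v))\setminus X(\pi)$ if $\pi$ is good, and $R=\emptyset$ otherwise. Define $R'$ from $\pi'$ in the same way. When both samples are good, the last set in Eq. (4.2) is $R\cap R'$.

Put $h(u)=\mathbf P(u\in R)$, so that $\mu(h)\le m$. For every probe $A$, Lemma 4.4 gives

$$\sum_{u\in A}\|u\|\,h(u)=\mathbf E\|A\cap R\|\le\|A\|^{1/3}+1\le2\|A\|^{1/3}. \tag{4.3}$$

Order the vertices by decreasing $h$, and let $H$ be the longest prefix of size at most $2\ell^2$. If $u\in H$ ends a prefix of size $y$, then $h(u)\le\min\{1,2y^{-2/3}\}$. This is trivial for $y<1$ and follows from Eq. (4.3) otherwise. By independence,

$$\mathbf E\|R\cap R'\cap H\|=\sum_{u\in H}\|u\|\,h(u)^2\le\int_0^\infty\min\{1,4y^{-4/3}\}\,dy<12 .$$

Every vertex has size at most $\ell$. So if $H\ne V$, then $\|H\|\ge\ell^2$, and $h\le2/\ell$ outside $H$. The function $f=\frac\ell2h\,1_{V\setminus H}$ therefore takes values in $[0,1]$. It also satisfies $\frac\gamma p\mu(f)\le\ell s/2\le b$.

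By Lemma 4.1, the event $F=\{\mu(f1_{B(v)})\le b\}$ has probability at least $1-\delta$. For each $\pi$ in $F$,

$$\mathbf E_{\pi'}\|(R\cap R')\setminus H\|\le\frac2{\ell s}\,\mu(f1_{B(v)})\le2 .$$

Thus $\mathbf E[\|R\cap R'\|1_F]\le14$. By Markov's inequality, the probability that $F$ holds and $\|R\cap R'\|>14/\delta$ is at most $\delta$. The failure probabilities sum to $6\delta+\delta+\delta+\delta=9\delta$. ■

**Proof of Theorem 4.3** Call a piece *heavy* if its weight exceeds $28s/\delta$. We construct $\mathcal P$ with the required cut probabilities so that

$$\text{every piece weighs at most }b,\quad\text{and the heavy pieces weigh at most }\frac{32\gamma}{\kappa\delta}\text{ in total.} \tag{4.4}$$

The definition of $t$ gives $(\gamma/p)^t\le b/\log_2p\le s$. If $\ell=1$, Proposition 4.2 with $j=t$ already suffices, and no piece is heavy.

Suppose $\ell\ge2$, so that $t\ge2$. Apply Proposition 4.2 with $j=t-2$ and declare all cells *open*. These cells, and all their subsets, satisfy the hypothesis of Lemma 4.5.

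Now run a sequence of trials. Each trial draws one fresh pair $\pi,\pi'$ and splits every open cell by both. A resulting cell $D$ is closed if it satisfies Eq. (4.2), and otherwise it stays open. The closed cells are the pieces.

By Lemma 4.5, a vertex is open at the start of trial $r$ with probability at most $(9\delta)^{r-1}$. The process therefore ends almost surely. The samples of each trial are independent of the past, so an edge $e$ is cut with probability at most

$$\frac{(t-2)q_e}{1-\delta}+\sum_{r\ge1}(9\delta)^{r-1}\,2q_e\ \le\ \frac{t\,q_e}{1-9\delta}.$$

Let $Y$ be the set of vertices that belong to $X(\pi)\cup X(\pi')$ in the trial in which their cell closes. The same independence gives

$$\mathbf P(u\in Y)\le\frac{2\,\mathbf P(\pi\text{ is live and }u\in X(\pi))}{1-9\delta}.$$

Hence $\mathbf E\mu(Y)\le16\gamma/\kappa$. We condition on $\mu(Y)\le16\gamma/(\kappa\delta)$, which has probability at least $1-\delta$. The cut probabilities remain at most $tq_e/(1-10\delta)$. By Eq. (4.2), each heavy piece has more than half its weight in $Y$. This proves Eq. (4.4).

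It remains to deal a fixed partition satisfying Eq. (4.4). Fix a workload of skew at most $\kappa$, scaled so that $\mu(U)=1$, and fix a processor.

A heavy piece dealt after the first round weighs at most the average of the preceding round, all of whose pieces are heavy. The processor thus receives heavy pieces of total weight at most $b+32\gamma/(p\kappa\delta)$. Their load is at most $33\gamma/(p\delta)$.

The load $S$ from the other pieces is a sum of independent terms, one per round. Its mean is at most $1/p$, and each term lies between $0$ and $a=28\gamma/(\delta p\ell)$. With $x=80\ell a=2240\gamma/(p\delta)$, the Chernoff bound gives

$$\mathbf P(S\ge x)\le\Big(\frac e{px}\Big)^{x/a}\le\Big(\frac\delta{2\gamma}\Big)^{80\ell}\le\frac\delta p .$$

A union bound over the processors completes the proof. ■

### 4.3 Near-Perfect Balance

Theorem 4.3 loses a constant factor in balance. If the given partitioner is close to perfect, the loss becomes a small additive term.

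**Corollary 4.6 (Small Imbalance)** *Let $p\ge6$, $\kappa\ge2$, $0<\epsilon\le1$ and $\delta\le1/40$. Suppose $\Pi$ is $(\kappa,1+\epsilon,\delta)$-balanced, and that with probability at least $1-\delta$ all of its parts weigh at least $(1-\epsilon)/p$. Compute $t$ from the skew $\kappa/\epsilon$ and the balance $5$.*

*Then some random partition cuts each edge $e$ with probability at most $tq_e/(1-20\delta)$, and dealing any of its outcomes is $(\kappa,1+O(\sqrt\epsilon),\delta)$-balanced. The implied constant depends only on $\delta$.*

**Proof** Let $U$ have mean one and skew at most $\kappa/\epsilon$. The workload $1-\frac\epsilon2+\frac\epsilon2U$ has mean one and skew at most $\kappa$. So with probability at least $1-2\delta$, every part satisfies

$$\frac\epsilon2\,\mu(U1_{B_i})\le\frac{1+\epsilon}p-\Big(1-\frac\epsilon2\Big)\frac{1-\epsilon}p\le\frac{5\epsilon}{2p}.$$

Thus $\Pi$ is $(\kappa/\epsilon,5,2\delta)$-balanced, and Theorem 4.3 applies with these parameters.

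Now deal the resulting pieces under a workload of mean one and skew at most $\kappa$. By Eq. (4.4), the heavy pieces add $O(\epsilon/p)$ to each load. Since $\ell=\Omega(\ln p)$, every other piece carries load $O(\epsilon/(p\ln p))$. By Bernstein's inequality, these pieces give a processor at most $(1+O(\sqrt\epsilon))/p$, except with probability $\delta/p$. ■

## 5. Graphs That Attain the Factor

The factor $t$ is the cost of intersecting $t$ samples. We now give graphs on which one sample balances the load, while any fixed set of pieces must pay for $t$.

The Hamming graph has vertex set $\{0,\dots,p-1\}^D$, and two vertices are adjacent when they differ in exactly one coordinate. We regard it as the graph of a pairwise Markov random field, with all works and costs equal to one.

**Theorem 5.1 (Hamming Graphs)** *Let $\kappa>1$, $\epsilon>0$, $0<\delta<1$ and $D\ge p^2\ln\kappa/(2\epsilon^2\delta)$. Let $\Pi$ choose a uniform coordinate $i$ and assign each vertex $x$ according to $x_i$.*

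1. *$\Pi$ is $(\kappa,1+\epsilon,\delta)$-balanced and cuts $n(p-1)/2$ edges.*
2. *Let $j$ be an integer with $0\le j<D$, and let $0<\theta\le1$. Every partition into pieces of weight at most $\theta p^{-j}$ cuts at least $j+1-2\theta$ times as many edges.*

**Proof** Normalize a workload of skew at most $\kappa$ to a probability distribution $\nu$. Its relative entropy from the uniform distribution is at most $\ln\kappa$. By subadditivity of entropy, the relative entropies of its $D$ marginals sum to at most $\ln\kappa$.

If coordinate $i$ overloads a processor, Pinsker's inequality shows that marginal $i$ has relative entropy greater than $2\epsilon^2/p^2$. At most $\delta D$ coordinates can do so. Each vertex is separated from exactly $p-1$ neighbors, which gives the size of the cut.

For the second statement, read the vertices as integers in base $p$. Lindsey (1964) proved that, among all sets of $m$ vertices, the set $\{0,\dots,m-1\}$ spans the most edges. Its number of edges is the sum of all digits of its members.

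Over this set, smaller values of a digit are at least as frequent as larger ones. Each digit therefore averages at most half its largest value. If $m\le\theta p^{D-j}$, the leading $j$ digits vanish and the next is less than $\theta p$. So the average degree inside any piece is at most

$$(D-j-1)(p-1)+\theta p .$$

The graph has degree $D(p-1)$, and $p\le2(p-1)$. On average, then, a vertex meets at least $(j+1-2\theta)(p-1)$ cut edges. ■

**Corollary 5.2 (Sharpness)** *Fix $\gamma>1$, $0<\delta<1$ and a non-integer $\sigma>0$. Let $\kappa=p^\sigma$ and $p\to\infty$, so that eventually $t=\lfloor\sigma\rfloor+2$. There are graphs with a $(\kappa,\gamma,\delta)$-balanced partitioner $\Pi$ for which the following holds. Any partition whose pieces admit a $(\kappa,p^{o(1)},1/2)$-balanced random assignment cuts at least $t-o(1)$ times as many edges as $\Pi$.*

**Proof** Use Theorem 5.1 with $\epsilon=\gamma-1$. Pieces are never split, so Lemma 4.1 applied to the indicator of a piece bounds its weight by $p^{-1-\sigma+o(1)}$. Take $j=\lfloor\sigma\rfloor+1$ and $\theta=p^{\lfloor\sigma\rfloor-\sigma+o(1)}$, which tends to zero. ■

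Since $\delta$ may be arbitrarily small, the constant $t$ in Theorem 4.3 cannot be lowered in this regime. This remains true if the balance may worsen by a factor $p^{o(1)}$.

## 6. Conclusion

We bounded how far over-partitioning can be improved without information about the workload. On large chains and grids, for small $\epsilon$ and large $p$, it is optimal up to constants. A worst-case guarantee there requires $k$ to grow as $\kappa\log p/\epsilon^2$.

On arbitrary graphs we allowed unequal pieces and a constant-factor loss in balance. For small failure probability and $\gamma\kappa\log_2p\le p$, no uninformed method then saves much more than half of the communication. Larger savings are possible as the skew passes successive powers of $p$, and Hamming graphs attain them.

These results have three limitations. The constants in Theorems 3.1 and 4.3 are large, so neither predicts the best $k$ for a small cluster. Theorem 4.3 shows that good pieces exist but does not find them efficiently. The graphs of Section 5 have size exponential in $p$, and we do not know whether graphs of polynomial size attain the same factor.
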